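# Auditing uncontrolled information within level methods: dimension-free rates and the need for randomization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study nonsmooth convex minimization with two sources of linearizations: an expensive oracle with error at most $\eta$, and a cheap generator with no accuracy guarantee. Malick, de Oliveira and Zaourar proved that a level bundle method using both converges up to $\eta$. We determine how much the generator can help. We give a randomized level method that converges and terminates under the same assumptions, with an explicit rate.

Suppose moreover that the objective is $M$-Lipschitz, that a minimizer lies within distance $R$, and that each cheap linearization matches the oracle either in value up to $\delta$ or in slope up to $\sigma$. Then $N$ oracle calls and, on average, $T\ge N$ cheap calls give the expected error $\eta+O(\min\{MR/\sqrt N,\ \delta+\sigma R/\sqrt N+MR/\sqrt T\})$. The method does not know $\eta,\delta,\sigma,M$, and not knowing $R$ costs a logarithmic factor. For $\sigma\le M$, $\eta\le MR/2$ and unrestricted dimension, this rate is optimal, while the optimal deterministic rate has $\sigma R$ in place of $\sigma R/\sqrt N$.

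**Keywords** Nonsmooth optimization, level methods, inexact oracle, oracle complexity, randomized algorithms

**Mathematics Subject Classification** 90C25 · 65K05 · 90C60

## 1 Introduction: context, question, and contributions

### 1.1 Nonsmooth minimization with two sources of linearizations

Let $f:\mathbb R^n\to\mathbb R$ be convex and let $X\subset\mathbb R^n$ be nonempty, closed and convex. The problem is

$$f_*:=\inf_{x\in X}f(x),\qquad\text{with } f_*>-\infty. \tag{1}$$

The set $X$ may be unbounded, and the infimum need not be attained. At a point $x\in X$, an expensive *$\eta$-oracle* returns $(f_x,g_x)$ such that

$$f_x\ge f(x)-\eta\qquad\text{and}\qquad f_x+g_x^\top(\cdot-x)\le f(\cdot)\ \text{ on }\mathbb R^n. \tag{2}$$

A cheap *generator* returns $(\tilde f_x,\tilde g_x)$, about which we only know that

$$\tilde f_x+\tilde g_x^\top(\cdot-x)\le f(\cdot)\ \text{ on }\mathbb R^n. \tag{3}$$

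This setting is due to Malick, de Oliveira and Zaourar [MOZ17], whose generator is any module adding valid linearizations to the bundle. To obtain (3) from such a module, call it and return the stored linearization that is highest at $x$.

Their main result [MOZ17, Theorem 2] concerns a deterministic level method on a polyhedron $X$. For every generator, its stability centers satisfy $\liminf f(\hat x_k)\le f_*+\eta$, and it terminates when its tolerances are positive. The conclusion is the same for an excellent generator and for a useless one. The acceleration itself is only observed numerically.

### 1.2 Measuring the quality of cheap linearizations

A cheap linearization can be useful because its value is nearly right, or because its slope is nearly right. We call the generator *$(\delta,\sigma)$-faithful* on a set if, at each point $x$ of this set,

$$f_x-\tilde f_x\le\delta\qquad\textbf{or}\qquad\|g_x-\tilde g_x\|\le\sigma. \tag{4}$$

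Which alternative holds may change from point to point. No continuity is required of either source.

For example, in two-stage stochastic linear programming each scenario contributes a slope, say of norm at most $\Lambda$, weighted by its probability. Suppose that a heuristic selects the same dual solutions as the oracle, except on scenarios of total probability $\alpha$. Then (4) holds with $\delta=0$ and $\sigma=2\alpha\Lambda$.

### 1.3 Cheap information in first-order methods

Let $f$ be $M$-Lipschitz, with a minimizer within distance $R$. With $N$ exact oracle calls and no generator, the optimal dimension-free error is of order $MR/\sqrt N$ [NY83]. Bundle methods attain it [LNN95, Lan15, DG23], and the recent level methods of [JTZ26] do so without knowing $M$ or $R$. Inexact oracles are treated in [Kiw06, dOS14]. These analyses give no gain from uncontrolled linearizations.

Gains from cheap information are known under other assumptions. Gradient sliding [Lan16] uses a decomposition into convex terms with separate oracles. The proxy method of [WMB23] requires the difference between the objective and its proxy to be smooth.

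The closest technique is randomized debiasing [RG15], in which a cheap estimate receives a rare, suitably weighted correction. It underlies the multilevel gradient methods of [ACJ+21, HWCH24, PJ26]; see also [CFEI25] for predicted gradients and [GL26] for stochastic oracles of several fidelities. We borrow this correction. When slope errors have a known uniform bound, its variance already leads to the term $\sigma R/\sqrt N$, and we claim no novelty for that computation.

Our stepsizes adapt those of [DHS11, OP18]. Comparing a cheap value with a target value comes from on-demand accuracy [dOS14]. The lower bounds build on the resisting oracles of [NY83] and the shifted maxima of [Nem94]. A separation between deterministic and randomized methods is known for finite sums [WS16], which is a different oracle model.

### 1.4 Contributions, structure, and notation

Section 2 presents a level method that calls the oracle at randomly selected steps, called *audits*. For every generator, it converges up to $\eta$ at an explicit rate and has a finite stopping test (Theorem 1). If the cheap slopes are locally bounded, it also satisfies an expected bound in which each audit is charged either its value error or its slope error, according to the best choice in hindsight.

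Section 3 determines the best worst-case error under (4), with $T$ queries of which $N$ use the oracle (Theorem 2). For $M$-Lipschitz problems with $\sigma\le M$, $\eta\le MR/2$ and unrestricted dimension, the error in excess of $\eta$ has the following order.

| Methods | Excess error |
|---|---|
| deterministic | $\min\{MR/\sqrt N,\ \ \delta+\sigma R+MR/\sqrt T\}$ |
| randomized | $\min\{MR/\sqrt N,\ \ \delta+\sigma R/\sqrt N+MR/\sqrt T\}$ |

For $\delta=0$ we also find the leading constant of the randomized rate, as $N\to\infty$ and $\eta/(MR)\to0$. To our knowledge, the adaptive bound of Theorem 1 and these minimax characterizations are new.

We use the following terminology.

- *Record.* The lowest value returned so far by the oracle is $f^{\rm up}$, and $\hat x$ is the point where it was obtained. By (2), $f_*\le f(\hat x)\le f^{\rm up}+\eta$.
- *Models.* A model $\check f$ is a maximum of finitely many convex combinations of linearizations produced so far, by either source. The empty maximum is $-\infty$, so the bundle can be compressed at will.
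- *Coins.* Each coin is independent of everything that precedes it. In Section 2, both sources may depend on the whole past. Statements without an expectation hold whenever each run finishes, which has probability one.

## 2 Level method auditing uncontrolled information

We describe the method in Section 2.1, state its convergence in Section 2.2, and give the proof in Section 2.3.

### 2.1 An inexact level method with random audits

The method is a sequence of *runs*. A run works in a ball of radius $r$ and makes $m$ oracle calls. Each of its steps calls the generator and is audited with probability $1/K$, where $K\ge1$ is chosen by the user.

An audit reveals two errors: the slope error $e_t$, and the amount $\omega_t$ by which the cheap value lies below the record. The run then either corrects the slope or accepts the cheap linearization. Both options increase a scalar $a_t$ that controls the stepsize, and the run takes the one that increases it less.

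**Algorithm 1** Audited run of radius $r$ and length $m$

1. Set $C\leftarrow\{x\in X:\|x-x_1\|\le r\}$, $y_1\leftarrow x_1$, $a_0\leftarrow0$, $p\leftarrow1/K$ and $t\leftarrow1$.
2. Get $(\tilde f_t,\tilde g_t)$ from the generator at $y_t$.
3. Set $d_t\leftarrow p\tilde g_t$ and $a_t\leftarrow(a_{t-1}^2+p^2\|\tilde g_t\|^2)^{1/2}$.
4. Draw $\xi_t\in\{0,1\}$ with $\mathbb P(\xi_t=1)=p$. If $\xi_t=0$, go to line 7.
5. (*Audit.*) Get $(f_t,g_t)$ from the oracle at $y_t$ and update the record. Set $\omega_t\leftarrow(f^{\rm up}-\tilde f_t)_+$ and $e_t\leftarrow g_t-\tilde g_t$.
6. If $(a_t^2+\|e_t\|^2)^{1/2}\le a_t+\omega_t/(2r)$, set $d_t\leftarrow d_t+e_t$ and $a_t\leftarrow(a_t^2+\|e_t\|^2)^{1/2}$ (*correction*). Otherwise set $a_t\leftarrow a_t+\omega_t/(2r)$ (*acceptance*).
7. Choose a model $\check f_t$ and set $\mathbb X_t\leftarrow\{x\in C:\check f_t(x)\le f^{\rm up}\}$. If this set is empty, set $\mathbb X_t\leftarrow C$.
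8. Let $y_{t+1}$ be the projection of $y_t^+:=y_t-(r/a_t)d_t$ onto $\mathbb X_t$, with $y_t^+:=y_t$ if $a_t=0$.
9. If $m$ audits have been made, return $a:=a_t$. Otherwise increase $t$ and go to line 2.

The step along $d_t$ plays the role that the level depth has in [MOZ17], and no noise attenuation is needed. The analysis uses only one property of the level sets: they keep every point of $C$ whose value is at most $f^{\rm up}$.

We allow $\tilde f_t=-\infty$, in which case $\omega_t=+\infty$ and an audit always corrects. This covers slope predictions that come without a valid linearization. A *plain run* is Algorithm 1 with $K=1$ and $(\tilde f_t,\tilde g_t)=(-\infty,0)$. Plain runs protect against bad generators and provide the stopping test.

**Algorithm 2** Inexact level method with random audits

1. Choose $x_1\in X$, $r_0>0$, $K\ge1$ and tolerances ${\rm tol}_e,{\rm tol}_g$. Call the oracle at $x_1$ to initialize the record. Write $r_j:=2^jr_0$.
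2. For $k=0,1,2,\dots$, and for each $j\ge0$ such that $m:=\big\lfloor \frac{2^k}{(j+1)(j+2)}\big\rfloor\ge1$, execute lines 3 to 5.
3. Make an audited run and then a plain run, both of radius $r_j$ and length $m$. Let $a$ be returned by the plain run.
4. With $F$ the maximum of all linearizations produced so far, set $\hat e\leftarrow4r_ja/m$ and $\hat s\leftarrow(F(x_1)-f^{\rm up}+\hat e)/r_j$.
5. If $\hat e\le{\rm tol}_e$ and $\hat s\le{\rm tol}_g$, return $\hat x$.

The number $F(x_1)$ is a running maximum. Apart from the bundle, the method therefore stores a fixed number of vectors. It makes on average at most $K$ generator calls per oracle call.

### 2.2 Convergence result

Let $C_j:=\{x\in X:\|x-x_1\|\le r_j\}$, and let $M_j$ bound the norms of the oracle slopes on $C_j$. Such a bound always exists. Indeed, for $g_x\neq0$, (2) gives $\|g_x\|\le f(x+g_x/\|g_x\|)-f(x)+\eta$, and $f$ is bounded on bounded sets.

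**Theorem 1 (Convergence and acceleration)** *Consider problem (1) with sources (2) and (3). Let $\hat x_N$ be the record of Algorithm 2 after $N$ oracle calls, with the stopping test switched off. Fix $j\ge0$, $u\in C_j$ and $N\ge8(j+2)^2$, and set $\bar R:=(j+2)r_j$.*

*(i) For every generator,*

$$f(\hat x_N)\le f(u)+\eta+\frac{16M_j\bar R}{\sqrt N}. \tag{5}$$

*In particular, $\limsup_N f(\hat x_N)\le f_*+\eta$. If the test is switched on with positive tolerances, the algorithm stops after a number of oracle calls that is bounded independently of the generator and of the coins. Its output satisfies*

$$f(\hat x)\le f(x)+\eta+{\rm tol}_e+{\rm tol}_g\|x-x_1\|\qquad\text{for all }x\in X. \tag{6}$$

*(ii) Assume that the cheap slopes have norm at most $\tilde M$ on $C_j$. Consider the last audited run of radius $r_j$ completed within the $N$ calls, with length $m$ and set of audits $\mathcal A$. Then $m\ge N/(16(j+2)^2)$ and*

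$$\mathbb E f(\hat x_N)\le f(u)+\eta+\frac{4\tilde Mr_j}{\sqrt{mK}}+\frac1m\,\mathbb E\min_{S\subset\mathcal A}\Big\{2\sum_{t\in S}\omega_t+4r_j\Big(\sum_{t\in\mathcal A\setminus S}\|e_t\|^2\Big)^{1/2}\Big\}. \tag{7}$$

*(iii) If, in addition, the generator is $(\delta,\sigma)$-faithful on $C_j$, then*

$$\mathbb E f(\hat x_N)\le f(u)+\eta+2\delta+\frac{16\sigma\bar R}{\sqrt N}+\frac{16\tilde M\bar R}{\sqrt{NK}}. \tag{8}$$

Suppose that $\|u-x_1\|\le R$. The choice $r_0=R$ gives $\bar R=2R$. Any $r_0\le R$ gives $\bar R\le2R(3+\log_2(R/r_0))$ for the smallest admissible $j$. Note also that in (7) a cheap value above the record costs nothing, however wrong the linearization is.

We first explain the stopping test.

**Lemma 1 (Consistency of the stopping test)** *Assume that, at line 4 of Algorithm 2,*

$$F(x)\ge f^{\rm up}-\hat e\qquad\text{for all }x\in C_j. \tag{9}$$

*Then $f(\hat x)\le f(x)+\eta+\hat e+\hat s\|x-x_1\|$ for all $x\in X$.*

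*Proof* We have $\hat s\ge0$ because $F(x_1)\ge f_{x_1}\ge f^{\rm up}$. Since $F\le f$ and $f(\hat x)\le f^{\rm up}+\eta$, the claim holds on $C_j$. Let $x\in X$ with $\rho:=\|x-x_1\|>r_j$, and let $x':=x_1+(r_j/\rho)(x-x_1)\in C_j$. Convexity of $F$ and (9) give

$$F(x)\ge F(x')+\frac{\rho-r_j}{r_j}\big(F(x')-F(x_1)\big)\ge f^{\rm up}-\hat e-(\rho-r_j)\hat s,$$

which proves the claim at $x$. □

### 2.3 Convergence proof

We analyze a single run, with last step $\bar t$ and set of audits $\mathcal A$. We write $f_t^{\rm up}$ for the record value after step $t$. The main inequality holds for every outcome of the coins, and its random term involves only cheap slopes.

**Lemma 2 (Pathwise inequality)** *Let $u\in C$ and $\lambda\in\mathbb R$ be such that every linearization produced up to the end of the run is at most $\lambda$ at $u$. Let $\tau$ be the first step with $f_t^{\rm up}<\lambda$, or $\tau=\bar t$ if there is none. Then*

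$$m\,(f^{\rm up}_{\bar t}-\lambda)\le4ra_{\bar t}+Z,\qquad Z:=\sum_{t=1}^{\tau}(\xi_t-p)\,\tilde g_t^\top(y_t-u). \tag{10}$$

*Proof* Let $q_t:=p^2\|\tilde g_t\|^2+\|e_t\|^2$ at a correction, and $q_t:=p^2\|\tilde g_t\|^2$ otherwise. Let $\omega_t':=\omega_t$ at an acceptance, and $\omega'_t:=0$ otherwise. With $b_t:=(a_{t-1}^2+q_t)^{1/2}$, we have

$$a_t=b_t+\frac{\omega_t'}{2r}\qquad\text{and}\qquad\|d_t\|^2\le2q_t\le4a_t(b_t-a_{t-1}).$$

If $a_t>0$, expanding $\|y_t^+-u\|^2$ gives

$$d_t^\top(y_t-u)=\frac{a_t}{2r}\big(\|y_t-u\|^2-\|y_t^+-u\|^2\big)+\frac r{2a_t}\|d_t\|^2.$$

It follows that

$$d_t^\top(y_t-u)+\omega_t'\le\frac{a_t}{2r}\big(\|y_t-u\|^2-\|y_t^+-u\|^2\big)+2r(a_t-a_{t-1}).$$

If $a_t=0$, both sides of this inequality vanish.

For $t<\tau$ we have $\check f_t(u)\le\lambda\le f_t^{\rm up}$. Thus $u\in\mathbb X_t$ and $\|y_{t+1}-u\|\le\|y_t^+-u\|$. We sum over $t\le\tau$, using that $a_t$ is nondecreasing and that $\|y_t-u\|\le2r$:

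$$\sum_{t\le\tau}\big(d_t^\top(y_t-u)+\omega_t'\big)\le\sum_{t\le\tau}\frac{a_t-a_{t-1}}{2r}\|y_t-u\|^2+2ra_\tau\le4ra_{\bar t}. \tag{11}$$

Now let $\hat g_t:=g_t$ at a correction, and $\hat g_t:=\tilde g_t$ otherwise. In all cases,

$$\xi_t\hat g_t=d_t+(\xi_t-p)\tilde g_t.$$

At a correction, $f_t^{\rm up}\le f_t\le\lambda+g_t^\top(y_t-u)$. At an acceptance, $f_t^{\rm up}\le\tilde f_t+\omega_t\le\lambda+\tilde g_t^\top(y_t-u)+\omega_t$. Hence $\xi_t(f_t^{\rm up}-\lambda)\le\xi_t\hat g_t^\top(y_t-u)+\omega'_t$ at every step, and (11) yields

$$\sum_{t\le\tau}\xi_t(f_t^{\rm up}-\lambda)\le4ra_{\bar t}+Z.$$

If $f^{\rm up}_\tau\ge\lambda$, then $\tau=\bar t$, and each of the $m$ audits contributes at least $f^{\rm up}_{\bar t}-\lambda$ to the sum. If $f_\tau^{\rm up}<\lambda$, the terms with $t<\tau$ are nonnegative, so the sum is at least $f_\tau^{\rm up}-\lambda\ge m(f^{\rm up}_{\bar t}-\lambda)$. In both cases (10) follows. □

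**Lemma 3 (Best choice in hindsight)** *For every $S\subset\mathcal A$,*

$$a_{\bar t}\le\frac1{2r}\sum_{t\in S}\omega_t+\Big(p^2\sum_{t\le\bar t}\|\tilde g_t\|^2+\sum_{t\in\mathcal A\setminus S}\|e_t\|^2\Big)^{1/2}. \tag{12}$$

*Proof* Line 6 selects the smaller of two updates, both nondecreasing in the current value of $a_t$. So $a_{\bar t}$ is at most the value obtained, from the same data, by applying the acceptance update on $S$ and the correction update on $\mathcal A\setminus S$. That value satisfies (12) by induction over the updates, because $((w+b)^2+c^2)^{1/2}\le w+(b^2+c^2)^{1/2}$ for $w,b,c\ge0$. □

**Proposition 1 (Plain runs)** *At line 4 of Algorithm 2, inequality (9) holds and $\hat e\le4r_jM_j/\sqrt m$.*

*Proof* In a plain run, $Z=0$ and $a^2=\sum_t\|g_t\|^2\le mM_j^2$. Apply Lemma 2 to each $x\in C_j$, with $\lambda=F(x)$. □

**Proposition 2 (Audited runs)** *Assume that the cheap slopes have norm at most $\tilde M$ on $C_j$. Then, for $u\in C_j$, the record at the end of an audited run of radius $r_j$ and length $m$ satisfies the bound (7).*

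*Proof* Apply Lemma 2 with $\lambda=f(u)$. The event $\{t\le\tau\}$ and the vectors $y_t,\tilde g_t$ are determined before $\xi_t$ is drawn. So each variable $\mathbf 1_{t\le\tau}(\xi_t-p)\tilde g_t^\top(y_t-u)$ has mean zero. The sum of their absolute values is at most $2r_j\tilde M\bar t$, and $\mathbb E\bar t=mK$. Dominated convergence gives $\mathbb EZ=0$.

By Jensen's inequality,

$$\mathbb E\Big(p^2\sum_{t\le\bar t}\|\tilde g_t\|^2\Big)^{1/2}\le\tilde M\sqrt{m/K}.$$

Insert (12) into (10), split the square root, minimize over $S$ and take expectations. We conclude with $f(\hat x)\le f^{\rm up}+\eta$. □

*Proof of Theorem 1* Since $\sum_{j\ge0}\frac1{(j+1)(j+2)}=1$, the initialization and the iterations $0,\dots,k$ use fewer than $2^{k+2}$ oracle calls. So iteration $k=\lfloor\log_2N\rfloor-2$ is complete after $N$ calls. As $2^k>N/8\ge(j+2)^2$, it contains two runs of radius $r_j$ and length

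$$m\ge\frac{2^k}{2(j+2)^2}\ge\frac N{16(j+2)^2}.$$

Later runs of this radius are no shorter. The schedule is not random, and $f^{\rm up}$ never increases. Both propositions bound $f^{\rm up}$, so Proposition 1 gives (5) and Proposition 2 gives (7). Every $u\in X$ belongs to some $C_j$, so (5) implies the statement on the upper limit.

For (8), take $S=\{t\in\mathcal A:\omega_t\le\delta\}$ in (7). Since $\omega_t\le(f_t-\tilde f_t)_+$, condition (4) gives $\|e_t\|\le\sigma$ on $\mathcal A\setminus S$.

For termination, note that $\hat s\le(f(x_1)-f_*+\eta+\hat e)/r_j$. Choose $j$ such that $r_j\,{\rm tol}_g\ge f(x_1)-f_*+\eta+{\rm tol}_e$. By Proposition 1, the test succeeds at this radius as soon as $m\ge(4r_jM_j/{\rm tol}_e)^2$. Lemma 1 gives (6). □

## 3 Worst-case value of uncontrolled information

This section shows that the rate of Theorem 1 is optimal for a known radius, and that no deterministic method attains it in all dimensions.

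### 3.1 Complexity result

Fix $M,R>0$ and $\eta,\delta,\sigma\ge0$. An *instance*, of any dimension, consists of:

- a polyhedron $X$ containing $x_1=0$;
- a convex $M$-Lipschitz function $f$ on $\mathbb R^n$, having a minimizer over $X$ of norm at most $R$;
- fixed, finite-valued maps satisfying (2), (3) and (4) on $X$.

All slopes then have norm at most $M$, since they belong to affine minorants of $f$.

A *method* knows $X$ and the five parameters. It makes at most $T$ queries in $X$. Each query returns the cheap linearization, and at most $N$ of them, chosen by the method, also return the oracle's answer. The method then outputs a point of $X$.

We denote by $\mathcal E_{\rm ran}$ the infimum, over randomized methods, of the worst-case expected error $\mathbb Ef(\text{output})-f_*$. We define $\mathcal E_{\rm det}$ in the same way for deterministic methods. Set

$$A:=\frac{MR}{\sqrt N},\qquad V:=R\Big(\frac{\sigma^2}N+\frac{M^2-\sigma^2}T\Big)^{1/2},\qquad\theta:=1-\frac\eta{MR},$$

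$$\Phi_{\rm ran}:=\min\Big\{A,\ \delta+\frac{\sigma R}{\sqrt N}+\frac{MR}{\sqrt T}\Big\},\qquad\Phi_{\rm det}:=\min\Big\{A,\ \delta+\sigma R+\frac{MR}{\sqrt T}\Big\}.$$

**Theorem 2 (Minimax errors)** *Let $1\le N\le T$, $\sigma\le M$ and $\eta<MR$. Then*

$$\frac\theta7\Phi_{\rm ran}\le\mathcal E_{\rm ran}-\eta\le3\Phi_{\rm ran}\qquad\text{and}\qquad\frac\theta7\Phi_{\rm det}\le\mathcal E_{\rm det}-\eta\le2\Phi_{\rm det}. \tag{13}$$

*If $\delta=0$, then moreover*

$$\theta\sqrt{\tfrac N{N+1}}\;V\le\mathcal E_{\rm ran}-\eta\le(1+2N^{-1/4})\,V. \tag{14}$$

For example, take $\eta=\delta=0$ and a target accuracy $\varepsilon<\sigma R/7$. A randomized method reaches it in expectation with $O(\sigma^2R^2/\varepsilon^2)$ oracle calls and $O(M^2R^2/\varepsilon^2)$ cheap calls. A deterministic method needs at least $M^2R^2/(49\varepsilon^2)$ oracle calls, for every finite $T$. This applies to both algorithms of [MOZ17] when their generator is a deterministic routine making a bounded number of cheap queries per call.

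In the proof we use that

$$\max\Big\{\frac{\sigma R}{\sqrt N},\frac{MR}{\sqrt T}\Big\}\le V\le\frac{\sigma R}{\sqrt N}+\frac{MR}{\sqrt T}. \tag{15}$$

### 3.2 Upper bounds

To respect both budgets surely and to get the constant in (14), we use a version of the run tuned with the known parameters.

**Proposition 3 (Tuned methods)** *Under the assumptions of Theorem 2,*

$$\mathcal E_{\rm ran}\le\eta+\delta+(1+2N^{-1/4})V\qquad\text{and}\qquad\mathcal E_{\rm det}\le\eta+\min\{A,\ \delta+2\sigma R+MR/\sqrt T\}.$$

*Proof* Let $C$ be the set of points of $X$ of norm at most $R$, and let $u\in C$ be a minimizer. Consider the iteration $y_{t+1}=P_C(y_t-\gamma d_t)$ with $y_1=0$, and output the average $\bar y$ of $y_1,\dots,y_T$. Expanding squared distances gives

$$\sum_td_t^\top(y_t-u)\le \frac{R^2}{2\gamma}+\frac\gamma2\sum_t\|d_t\|^2.$$

Let $\hat g_t:=\tilde g_{y_t}$ if $f_{y_t}-\tilde f_{y_t}\le\delta$, and $\hat g_t:=g_{y_t}$ otherwise. Put $e_t:=\hat g_t-\tilde g_{y_t}$. Then

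$$\|\hat g_t\|\le M,\qquad\|e_t\|\le\sigma,\qquad\hat g_t^\top(y_t-u)\ge f(y_t)-f_*-\eta-\delta.$$

Draw independent coins $\xi_t$ of mean $p$. Let $\chi_t:=1$ if $\xi_1+\dots+\xi_{t-1}<N$, and $\chi_t:=0$ otherwise. The directions $d_t:=\tilde g_{y_t}+\xi_t\chi_te_t/p$ require at most $N$ oracle calls. Given the past, $d_t$ has mean $\hat g_t-(1-\chi_t)e_t$ and second moment at most $G^2:=M^2+(1/p-1)\sigma^2$. With $\gamma=R/(G\sqrt T)$, convexity gives

$$\mathbb Ef(\bar y)-f_*\le\eta+\delta+\frac{GR}{\sqrt T}+\frac{2\sigma R}T\,\mathbb E\sum_t(1-\chi_t). \tag{16}$$

Take $\alpha:=N^{-1/4}$ and $pT:=N/(1+\alpha)$, so that $GR/\sqrt T\le\sqrt{1+\alpha}\,V$. Let $B:=\sum_t\xi_t$. The inequality $(z-c)_+\le z^2/(4c)$, valid for $c>0$, yields

$$p\,\mathbb E\sum_t(1-\chi_t)=\mathbb E(B-N)_+\le\frac{{\rm Var}\,B}{4\alpha pT}\le\frac1{4\alpha}.$$

The last term of (16) is therefore at most $\sigma R/(\alpha N)=\alpha\sigma R/\sqrt N\le\alpha V$. This proves the first bound.

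For the second bound, take $\chi_t\equiv0$, so that (16) holds with $G=M$ and no coin is used. Alternatively, make $N$ steps with $d_t=g_{y_t}$ and $\gamma=R/(M\sqrt N)$. The same computation then gives the error $\eta+A$. □

Each of these two deterministic methods uses a single source. So (13) says that, in the worst case and up to a constant, a deterministic method gains nothing by combining the sources.

### 3.3 Lower bounds

A superscript $0$ denotes the minimax errors for $\eta=0$. We first reduce to this case.

**Lemma 4 (Adding the oracle error)** *If $\eta<MR$, then $\mathcal E_{\rm ran}\ge\eta+\theta\mathcal E^0_{\rm ran}$ and $\mathcal E_{\rm det}\ge\eta+\theta\mathcal E^0_{\rm det}$.*

*Proof* Let $L:=\sqrt{1-\theta}\,M$ and $\rho:=\sqrt{1-\theta}\,R$, so that $L\rho=\eta$. Given an instance $(X,f)$ with an exact oracle and an index $s\in\{1,\dots,q\}$, define

$$f^s(x,w):=\theta f(x/\sqrt\theta)+(\eta-Lw_s)_+\qquad\text{on}\quad\sqrt\theta X\times\Big\{w\in\mathbb R^q_+:\sum_iw_i\le\rho\Big\}.$$

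This function is $M$-Lipschitz and has a minimizer of norm at most $R$, with value $\theta f_*$. Let both sources return their rescaled linearizations of the first term. The second term is nonnegative everywhere and at most $\eta$ on the feasible set, so (2), (3) and (4) hold.

The answers do not depend on $s$. A method for these instances therefore induces a method for $(X,f)$, of the same kind and with the same budgets. For any feasible $w$, the average over $s$ of the second term is at least $\eta(1-1/q)$. Hence the worst-case error is at least $\eta(1-1/q)$ plus $\theta$ times that of the induced method. Let $q\to\infty$. □

**Proposition 4 (Randomized methods)** *Let $L_1,L_2,\rho_1,\rho_2\ge0$ satisfy $L_1^2+L_2^2\le M^2$ and $\rho_1^2+\rho_2^2\le R^2$. Set $m_1:=T+1$, $m_2:=N+1$ and $\Delta_b:=L_b\rho_b/\sqrt{m_b}$ for $b=1,2$. If $L_2\le\sigma$ or $\Delta_2\le\delta$, then $\mathcal E^0_{\rm ran}\ge\Delta_1+\Delta_2$.*

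*Proof* Fix $\varepsilon>0$ and an integer $q$. Draw indices $s(b,k)$, for $k\le m_b$, independently and uniformly in $\{1,\dots,q\}$. Define

$$X_b:=\Big\{z\in\mathbb R_+^q:\sum_iz_i\le\rho_b\sqrt{m_b}\Big\},\qquad h_b(z):=\max\Big\{-\Delta_b,\ \max_{1\le k\le m_b}\big(-L_bz_{s(b,k)}-k\varepsilon\big)\Big\}.$$

The constant is counted as piece $0$. On $X_b$ we have $-\Delta_b\le h_b\le0$. The value $-\Delta_b$ is attained at the vector equal to $\rho_b/\sqrt{m_b}$ on the drawn indices and to zero elsewhere, whose norm is at most $\rho_b$.

Take $X:=X_1\times X_2$ and $f(z^1,z^2):=h_1(z^1)+h_2(z^2)$. The oracle returns the sum of the first active pieces of $h_1$ and $h_2$. The generator returns the first active piece of $h_1$, minus $\Delta_2$. Its value error is at most $\Delta_2$ and its slope error is at most $L_2$, so this is an instance.

Given a method, consider a *truncated* interaction. At the $k$-th query, $h_1$ is replaced by the maximum of its pieces $0,\dots,k$. At the $k$-th oracle call, the same is done for $h_2$. In this interaction, let $z^{1,k}$ be the first block of the $k$-th query, and let $z^{2,k}$ be the second block of the $k$-th point sent to the oracle. Calls that are not made are assigned the point $0$. Let $z^{b,m_b}$ be the blocks of the output.

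By construction, $z^{b,k}$ is independent of $s(b,k)$. Markov's inequality gives

$$\mathbb P\big(L_bz^{b,k}_{s(b,k)}\ge\varepsilon\big)\le\frac{L_b\rho_b\sqrt{m_b}}{q\varepsilon}.$$

So, with probability tending to one as $q\to\infty$, none of these $m_1+m_2$ events occurs. In that case piece $k$ of $h_b$ exceeds $-(k+1)\varepsilon$ at $z^{b,k}$, while all later pieces are at most $-(k+1)\varepsilon$. Truncation then changes no answer, so the true and truncated interactions coincide, and the output has error at least

$$\Delta_1+\Delta_2-(m_1+m_2+2)\varepsilon.$$

The error is always nonnegative, and the worst case is at least the average over the indices. Let $q\to\infty$ and then $\varepsilon\to0$. □

Against a deterministic method, the slope errors can be placed exactly on the pieces that are never audited.

**Proposition 5 (Deterministic methods)** *If $\sigma\le M$, then $\mathcal E^0_{\rm det}\ge\min\{A,\sigma R\}/\sqrt{12}$ for every finite $T$.*

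*Proof* Assume $\sigma>0$. Set $L:=M/\sqrt2$, $\beta:=\sigma/\sqrt2$ and

$$\Delta:=R\Big(\frac{2N}{L^2}+\frac4{\beta^2}\Big)^{-1/2}\ge\frac{\min\{A,\sigma R\}}{\sqrt{12}}.$$

We work in dimension $2N+T+2$, with coordinates $x^i$, on $X:=\{x:\sum_{i\le2N}x^i\ge0\}$.

First run the method on $f^0(x):=\max_{i\le2N}Lx^i$, which is nonnegative on $X$. With $i$ the first active index at the query, the oracle returns $z\mapsto Lz^i$ and the generator returns $z\mapsto Lz^i-2\Delta$.

Choose $I\subset\{1,\dots,2N\}$ of size $N$, containing all the indices returned by the oracle. Choose a unit vector $v$, supported on the last $T+2$ coordinates, that is orthogonal to all the queries and to the output. Define $f:=\max_{i\le2N}\varphi_i$, where

$$\varphi_i(x):=\begin{cases}Lx^i&\text{if }i\in I,\\ Lx^i+\max\{\beta v^\top x,\,-2\Delta\}&\text{if }i\notin I.\end{cases}$$

This function is $M$-Lipschitz. With $i$ the first active index at $x$, let the oracle return a linearization of $\varphi_i$ that is exact at $x$, and let the generator return $z\mapsto Lz^i-2\Delta$. Both are minorants of $f$, and their slopes differ by at most $\beta\le\sigma$.

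Averaging the $2N$ pieces shows that $f\ge-\Delta$ on $X$. Let $u$ have coordinates $-\Delta/L$ on $I$, coordinates $\Delta/L$ on the other indices up to $2N$, and last block $-(2\Delta/\beta)v$. Then $u\in X$, $\|u\|=R$ and $f(u)=-\Delta$. We thus have an instance with $f_*=-\Delta$.

On the hyperplane $v^\perp$ we have $\varphi_i(x)=Lx^i$ for all $i$, so $f$ and $f^0$ have the same active indices there. At oracle calls the first active index lies in $I$. By induction, the method receives the same answers on $f$ as on $f^0$, and it returns the same output. At this output $f=f^0\ge0$, so the error is at least $\Delta$. □

*Proof of Theorem 2* The upper bounds follow from Proposition 3, from (15), and from $\mathcal E_{\rm ran}\le\mathcal E_{\rm det}$.

Apply Proposition 4 with $L_2=\sigma$ and $L_1=(M^2-\sigma^2)^{1/2}$, and maximize over $(\rho_1,\rho_2)$. This gives

$$\mathcal E^0_{\rm ran}\ge R\Big(\frac{\sigma^2}{N+1}+\frac{M^2-\sigma^2}{T+1}\Big)^{1/2}\ge\sqrt{\tfrac N{N+1}}\,V\ge\frac V{\sqrt2}.$$

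The choice $L_1=\rho_1=0$, $L_2=M$ and $\rho_2=\min\{R,\delta\sqrt{N+1}/M\}$ gives $\mathcal E^0_{\rm ran}\ge\min\{A,\delta\}/\sqrt2$. Using (15) and Proposition 5, we get

$$\Phi_{\rm ran}\le\min\{A,\delta\}+2V\le3\sqrt2\,\mathcal E^0_{\rm ran},$$

$$\Phi_{\rm det}\le\min\{A,\delta\}+\min\{A,\sigma R\}+V\le(2\sqrt2+\sqrt{12})\,\mathcal E^0_{\rm det}.$$

Both constants are below $7$, and Lemma 4 completes the proof. □

*Remark 1 (Optimality of Algorithm 2)* With $r_0=R$, $K=T/N$ and $N\ge32$, Theorem 1 gives an expected error of at most $\eta+32\Phi_{\rm ran}$. The algorithm respects the budget $T$ only in expectation, but the lower bound extends to such methods. By Markov's inequality, they make at most $2T$ queries with probability at least $1/2$. The error bound in the proof of Proposition 4 holds with probability tending to one, and we apply it to the method stopped after $2T$ queries. Lemma 4 is unchanged. The randomized lower bound on the excess error thus loses at most a factor $2\sqrt2$.

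*Remark 2 (Certificates)* In Proposition 5, the function $f$ can be built from any sequence of queries on $f^0$, random or not. Hence, within these budgets, a stopping test that is never wrong on the class cannot certify an accuracy below $\Delta$ on $f^0$, although the cheap slopes are exact there. This is why Algorithm 2 bases its test on plain runs.

## 4 Conclusions

The convergence theorem of [MOZ17] shows that uncontrolled linearizations can be used safely. A level method with random audits keeps this guarantee for every generator, and provably needs fewer oracle calls when the generator is good in value or in slope. For Lipschitz problems with a known radius, $\sigma\le M$ and $\eta\le MR/2$, its dimension-free rate is optimal up to a constant, and deterministic methods cannot match it.

The accelerated rate holds in expectation and is not certified by the stopping test. We have not run numerical experiments. Two questions remain open: whether the logarithmic cost of an unknown radius can be removed, and whether deterministic methods do better when the number of cheap calls is much larger than the dimension.
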